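# Multi-Candidate Priming Campaigns: Pure Equilibria, Algorithms, and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the priming model of Shaki, Aumann and Kraus, candidates divide their budgets among issues, and spending raises an issue's salience linearly. Those authors proved that parliamentary elections always have a pure equilibrium. Their algorithm for finding one is exponential in both the number $m$ of candidates and the number $n$ of issues. They left open whether an equilibrium exists when more than two candidates care only about winning, with ties split equally. We prove that this winner-take-all game always has a *pure* equilibrium, and that one linear program of polynomial size finds it. For parliamentary elections, we compute an exact pure equilibrium in polynomial time when either $m$ or $n$ is fixed. For all $m$ and $n$, we compute a pure $\varepsilon$-equilibrium by solving $(mn)^{O(1/\sqrt\varepsilon)}$ linear programs. Finding a pure parliamentary equilibrium is PPAD-complete in general, and remains so at additive error $10^{-5}/m^2$.

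## 1 Introduction

A campaign can gain votes without changing anyone's opinion of the candidates, by changing which issues voters think about. This is called *priming*. All candidates compete under the same agenda, so money that one of them spends on an issue also helps every rival who is strong on it. It is therefore natural to ask whether spending can settle into an equilibrium, and whether such an equilibrium can be found efficiently.

Shaki, Aumann and Kraus (2025), henceforth SAK, introduced a model for these questions and answered both for two candidates. Their main theorem for larger fields is that a pure equilibrium exists when parties maximize their vote shares. We extend this theorem to winner-take-all elections, and determine the complexity of finding a pure equilibrium in both settings.

### 1.1 Summary of Results

We use SAK's linear model throughout, with rational data for the algorithmic statements. Table 1 compares our results with theirs.

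For *presidential* elections in which winning is the only goal, a pure equilibrium exists for any number of candidates and can be computed in polynomial time. This settles the open entry in SAK's table of results. SAK also observed that this game has implausible equilibria, in which losers spend in favor of the winner. In our equilibrium every candidate, winning or losing, maximizes its score minus that of its strongest rival. Scores, defined in Section 2.1, are expected votes multiplied by total salience.

For *parliamentary* elections, two issues per party suffice for an equilibrium. We give an exact algorithm that is polynomial when either the number of parties or the number of issues is fixed, and a polynomial-time approximation scheme for all instances. Unless every PPAD problem can be solved in polynomial time, pure equilibria of general instances admit neither an exact polynomial algorithm nor a fully polynomial approximation scheme.

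| Setting | SAK | This paper |
|---|---|---|
| presidential, $u_{ind}$ | existence open for $m\ge3$ | pure equilibrium exists, polynomial time (Theorem 4) |
| parliamentary, exact | up to $(2^n-1)^m$ linear programs; polynomial for $m=2$ | at most $(2n)^m$ linear programs; polynomial for fixed $m$ or fixed $n$ (Theorem 1) |
| parliamentary, error $\varepsilon$ | not studied | $(mn)^{O(1/\sqrt\varepsilon)}$ linear programs (Theorem 2) |
| parliamentary, hardness | not studied | PPAD-complete, also at $\varepsilon=10^{-5}/m^2$ (Theorem 3) |

**Table 1: Summary of results.** The last column concerns pure strategies.

### 1.2 Related Work

Lu et al. (2019) and Estornell et al. (2020) study a single manipulator who selects or reweights issues. Amorós and Puy (2007) and Denter (2020) study equilibria of priming contests between two parties. We consider competition among any number of candidates.

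The closest work is SAK. We use their model and their aggregation of the voters, and our exact parliamentary algorithm refines their method of guessing supports and solving a linear system. They also show that equilibria can fail to exist when vote share is added to winning as a secondary goal. Our existence theorem does not cover those two utilities.

Bichler, Ghosh and Sahitaj (2026) give an approximation scheme for mixed equilibria of discrete Tullock contests, together with PPAD-hardness at inverse-polynomial error. Their scheme fixes most players at default actions, using the fact that prize shares sum to one. Our scheme rests on a similar principle. The games differ, since here one party's spending enters the numerator of every party's share. Pollatos and Kontogiannis (2026) show that equal splitting of ties makes multiplayer Colonel Blotto games PPAD-hard. In winner-take-all priming, ties turn out to be tractable.

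Several of our tools are standard. The linearization of a ratio goes back to Dinkelbach (1967), and potential functions to Monderer and Shapley (1996). Ordered weighted averages with rapidly decreasing weights are a known way to express lexicographic objectives (Yager 1997). Our hardness proof starts from the Pure-Circuit problem of Deligkas et al. (2022) and, like their reductions, implements gates by thresholds.

## 2 Model

There are a set $V$ of voters, a set $C$ of $m\ge2$ candidates (or parties), and a set $I$ of $n$ issues. Voter $v$ gives candidate $c$ a quality $q_i^v(c)\ge0$ on issue $i$, with $\sum_c q_i^v(c)\le1$. The voter's initial saliences $s_i^v(0)\ge0$ sum to one. Each unit spent on issue $i$ adds $\rho_i\ge0$ to its salience. The set $I$ includes a null issue, with zero salience and $\rho_i=0$, which represents unspent money.

Candidate $c$ has a budget $W^c\ge0$, and $W^*=\sum_cW^c>0$. A pure strategy, or *investment*, is a vector $w^c\in\mathbb R^I_{\ge0}$ whose entries sum to $W^c$. A *profile* consists of one investment per candidate, and its total is $w=\sum_cw^c$. The expected number of votes for $c$ is

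$$p(c,w)=\frac{\sum_v\sum_i q_i^v(c)\,\bigl(s_i^v(0)+\rho_iw_i\bigr)}{1+\rho\cdot w}.$$

**Parliamentary Elections.** The utility of $c$ is its share $r_c=p(c,w)/\sum_ep(e,w)$. So that shares are defined at every profile, we assume in this setting that expected turnout is positive when nothing is spent.

**Presidential Elections.** The winners are the candidates who maximize $p(\cdot,w)$. The utility $u^c_{ind}$ is $1/k$ if $c$ is one of $k$ winners, and $0$ otherwise.

A profile is a *pure $\varepsilon$-equilibrium* if no candidate can gain more than $\varepsilon$ by changing its investment. For $\varepsilon=0$ it is a *pure Nash equilibrium*.

### 2.1 Simplifications

Following SAK, put

$$B^c=\sum_v\sum_iq_i^v(c)s_i^v(0),\qquad A_i^c=\rho_i\sum_vq_i^v(c),\qquad Q_i^c=\frac{B^c}{W^*}+A_i^c.$$

A superscript $*$ denotes the sum over all candidates. The *score* of $c$ is

$$P_c=Q^c\cdot w=B^c+A^c\cdot w=(1+\rho\cdot w)\,p(c,w).$$

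The winners are therefore the candidates of highest score, and $r_c=P_c/T$, where $T=Q^*\cdot w$. In the parliamentary setting $B^*>0$, so $Q_i^*>0$ for all $i$ and $T>0$. Multiplying $Q$ by a positive constant changes neither game.

Computing $Q$ takes $O(|V|mn)$ arithmetic operations, and our algorithms make no other use of the voters. We write $\mathrm{poly}$ for a fixed polynomial in the encoding length of $Q$ and the budgets.

## 3 Parliamentary Elections

### 3.1 Best Response Strategies

Let $\tau_c=Q^*\cdot w^c/T$ be the fraction of the total score that comes from $c$'s budget. Note that $\sum_cr_c=\sum_c\tau_c=1$. Call an issue *$\theta$-optimal* for $c$ if it maximizes $Q_i^c-\theta Q_i^*$.

**Lemma 1.** *Suppose that $c$ changes its investment from $w^c$ to $y$, and let primes denote the new values. Then*

$$r_c'-r_c=\frac{(Q^c-r_cQ^*)\cdot(y-w^c)}{T'}.\tag{1}$$

*Suppose also that $w^c$ is supported on $\theta$-optimal issues. If $\theta=r_c$, then $r'_c\le r_c$. If $0\le\theta\le r_c$ and $\tau_c<1$, then*

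$$r_c'-r_c\le\frac{r_c\tau_c}{1-\tau_c}.\tag{2}$$

Proofs omitted from the text appear in the Appendix.

By Lemma 1, a party needs only its own share to certify a best response. Fix $c$, and consider the convex piecewise linear function $\theta\mapsto\max_i(Q_i^c-\theta Q_i^*)$ on $[0,1]$. Let

$$0=\theta_0<\theta_1<\dots<\theta_K<\theta_{K+1}=1,\qquad K\le n-1,$$

delimit its maximal linear pieces. For $0\le k\le K$, choose an issue $i_k$ that is optimal throughout $[\theta_k,\theta_{k+1}]$. Convexity gives $Q^*_{i_0}>\dots>Q^*_{i_K}$. These data can be computed in polynomial time, and we add a subscript $c$ to them when needed. Define

$$J_c(\theta)=\{i_k:\theta_k\le\theta\le\theta_{k+1}\}.$$

This set has two elements at $\theta_1,\dots,\theta_K$ and one element elsewhere.

**Definition 3.1.** A *type* of $c$ is one of the pairs $(\{i_k\},[\theta_k,\theta_{k+1}])$ for $0\le k\le K$, or $(\{i_{k-1},i_k\},[\theta_k,\theta_k])$ for $1\le k\le K$. The *default type* is $(\{i_0\},[0,\theta_1])$.

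Each party has at most $2n-1$ types. For a type $(J,[a,b])$, every issue in $J$ is $\theta$-optimal for every $\theta\in[a,b]$. Each $\theta\in[0,1]$ has an associated type with $J=J_c(\theta)$ and $\theta\in[a,b]$. That type is determined by the signs of $\theta-\theta_1,\dots,\theta-\theta_K$.

### 3.2 Nash Equilibrium

The next lemma lets each party respond to a proxy for its share.

**Lemma 2.** *For each $c$, let $\hat r_c$ be a continuous function from profiles to $[0,1]$. There is a profile at which every $w^c$ is supported on $J_c(\hat r_c)$.*

*Proof.* Map each profile to the set of profiles in which every $c$ invests only in $J_c(\hat r_c)$, with $\hat r_c$ evaluated at the original profile. The values of this map are nonempty and convex. Its graph is closed, because $\{\theta:i\in J_c(\theta)\}$ is closed for every $i$ and $c$. Kakutani's theorem gives a fixed point. ∎

**Finding the Equilibrium.** For a party $c$ and a type $(J,[a,b])$, consider the condition

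$$\operatorname{supp}(w^c)\subseteq J,\qquad a\le r_c\le b.\tag{E}$$

After multiplication by $T$, its inequalities are linear in the investments.

**Algorithm 1: exact parliamentary equilibrium.** For each assignment of types to the parties, test by linear programming whether some profile satisfies (E) for every party. Return the first profile found.

**Theorem 1.** *Every parliamentary game has a pure Nash equilibrium in which each party invests in at most two issues. For rational data, Algorithm 1 finds one by solving at most $(2n)^m$ linear programs of polynomial size. One can also be found in time $(2mn)^d\cdot\mathrm{poly}$, where $d\le\min(m,n)$ is the dimension of the span of the vectors $Q^c$.*

*Proof.* By Lemma 1, a profile satisfying (E) for every party is an equilibrium. Lemma 2 with $\hat r_c=r_c$ gives such a profile, using the types associated with its shares. This proves the first two claims.

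Since $T>0$, the types in that profile are determined by the signs of the linear forms

$$w\mapsto(Q^c-\theta_{c,k}Q^*)\cdot w,\qquad c\in C,\quad 1\le k\le K_c.$$

There are $h\le m(n-1)$ such forms, and they span a space of dimension at most $d$. By Lemma 5 in the Appendix, they have at most $(2h+1)^d\le(2mn)^d$ sign vectors, which can be listed within the stated time. It suffices to run Algorithm 1 on the type assignments that correspond to listed sign vectors. ∎

### 3.3 General Number of Candidates

The bound (2) involves the product of two quantities, each of which sums to one over the parties. Few parties can therefore lose much by underestimating their share.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $\kappa=\max\{4,\lceil\sqrt{2/\varepsilon}\rceil\}$. Every parliamentary game has a pure $\varepsilon$-equilibrium in which all but at most $2\kappa$ parties $c$ spend their whole budget on one issue maximizing $Q^c_i$. For rational data, one can be found by solving at most $(4mn)^{2\kappa}$ linear programs of polynomial size.*

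*Proof.* Put $\delta=1/\kappa$ and $\sigma_c=r_c+\tau_c$. For a type $(J,[a,b])$, introduce a second condition, which is also linear after multiplication by $T$:

$$\operatorname{supp}(w^c)\subseteq J,\qquad a\le r_c,\qquad\sigma_c\le2\delta.\tag{S}$$

Under (S) we have $r_c\tau_c\le\sigma_c^2/4\le\delta^2$ and $\tau_c\le1/2$. By (2) with $\theta=a$, party $c$ can gain at most $2\delta^2\le\varepsilon$. Hence a profile in which each party satisfies (E) or (S) is an $\varepsilon$-equilibrium.

The algorithm selects at most $2\kappa$ parties, and assigns each of them a type and one of the two conditions. It imposes (S) with the default type on every other party, and tests feasibility. The number of choices is at most $(1+2m(2n-1))^{2\kappa}\le(4mn)^{2\kappa}$.

To see that some choice is feasible, apply Lemma 2 with

$$\hat r_c=r_c\cdot\min\{1,\max\{0,\ \sigma_c/\delta-1\}\}.$$

At the resulting profile, give $c$ the type $(J,[a,b])$ associated with $\hat r_c$. If $\sigma_c\ge2\delta$, then $\hat r_c=r_c$ and (E) holds. Otherwise $a\le\hat r_c\le r_c$ and (S) holds. If $\sigma_c\le\delta$, then $\hat r_c=0$, so the type is the default one, whose issue $i_0$ maximizes $Q_i^c$. Since $\sum_c\sigma_c=2$, at most $2\kappa$ parties have $\sigma_c>\delta$. ∎

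The exponential dependences in Theorems 1 and 2 are unlikely to be replaceable by polynomial ones.

**Theorem 3.** *Finding an exact pure Nash equilibrium of a parliamentary game with rational data is PPAD-complete. So is finding a pure $\varepsilon$-equilibrium for $\varepsilon=10^{-5}/m^2$. Hardness holds with unit budgets, $n=2m+2$ issues, and a single voter who never abstains.*

In the reduction, each party has two attractive issues, and it prefers the first exactly when its share is below $1/m$. Its choice shifts the shares of other parties, which lets us simulate logical gates.

A circuit with $N$ nodes becomes a game with $2N$ parties. An approximation algorithm running in time $2^{o(1/\sqrt\varepsilon)}\cdot\mathrm{poly}$ would therefore solve the Pure-Circuit problem stated in the Appendix in time $2^{o(N)}$. If that is impossible, the exponent in Theorem 2 is optimal up to a factor $O(\log(mn))$.

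## 4 Presidential Elections

The utility $u_{ind}$ is discontinuous, so the fixed point argument above does not apply. Ties need particular care. A tied winner who cannot win outright may still gain by removing one rival from the tie.

### 4.1 Victory Indicator, $u_{ind}$

The *lead* of $c$ is $\ell_c=P_c-\max_{e\ne c}P_e$. It is negative exactly when $c$ loses.

**Theorem 4.** *Under $u_{ind}$, every game, with any number of candidates, has a pure Nash equilibrium in which no candidate can increase its lead by changing its investment. For rational data, such an equilibrium can be computed in polynomial time by solving one linear program.*

We construct a concave function whose maximizers rule out a wider class of deviations.

**Definition 4.1.** At a given profile, a nonempty set $Z\subseteq C$ is a *top set* if each member has a strictly higher score than each nonmember. A deviation by $c$ *gains on $Z$* if none of the differences $P_e-P_c$, for $e\in Z$, increases and at least one decreases.

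For $c\in C$, $Z\subseteq C$ and $I_0\subseteq I$, consider the following system in a direction $\xi\in\mathbb R^I$, where $h_e=(Q^e-Q^c)\cdot\xi$:

$$\sum_i\xi_i=0,\qquad\xi_i\ge0\ \ (i\in I_0),\qquad h_e\le0\ \ (e\in Z),\qquad\sum_{e\in Z}h_e=-1.\tag{3}$$

**Lemma 3.** *There is a number $H\ge1$, depending only on $Q$, such that every feasible system (3) has a solution with $|h_e|\le H$ for all $e\in C$. If the entries of $Q$ are integers in $[0,M]$, with $M\ge1$, then $H=(mnM)^{n+1}$ suffices.*

Put $\gamma=1/(mH)$ and $\lambda_k=\gamma^{k-1}/(1+\gamma+\dots+\gamma^{m-1})$ for $1\le k\le m$. For $x\in\mathbb R^C$ with sorted entries $x_{[1]}\ge\dots\ge x_{[m]}$, let

$$F(x)=\sum_{k=1}^m\lambda_kx_{[k]}.$$

Writing $P=(P_e)_{e\in C}$ for the score vector, define the *potential* of a profile as

$$\Phi=\sum_{c\in C}Q^c\cdot w^c-F(P).$$

The first term counts only the score that each candidate obtains from its own budget. The second is close to the winning score.

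**Lemma 4.** *At a profile maximizing $\Phi$, no candidate has a deviation that gains on a top set.*

*Proof.* Fix $c$, and let $g_e=P_e-P_c$. The weights sum to one, so $F(g)=F(P)-P_c$. Therefore

$$\Phi+F(g)=\sum_eQ^e\cdot w^e-P_c=\sum_{e\ne c}(Q^e-Q^c)\cdot w^e.$$

The right side does not depend on $w^c$. At a maximizer of $\Phi$, then, $c$ cannot decrease $F(g)$.

Suppose that a deviation to $y$ gains on a top set $Z$, and let $I_0=\{i:w_i^c=0\}$. A positive multiple of $y-w^c$ solves (3). By Lemma 3, there is a solution $\xi$ with all $|h_e|\le H$. For small $t>0$, the vector $w^c+t\xi$ is a valid investment, and it changes $g$ to $g+th$.

List the candidates as $e_1,\dots,e_m$ in decreasing order of $g_e$, breaking ties in decreasing order of $h_e$. For small $t>0$, this order sorts both $g$ and $g+th$. Since $Z$ is a top set, it occupies the first $z=|Z|$ positions.

For $k\le z$ we have $h_{e_k}\le0$ and $\lambda_k\ge\lambda_z$. For $k>z$ we have $\lambda_k\le\gamma\lambda_z$. Hence

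$$\frac{F(g+th)-F(g)}{t}=\sum_k\lambda_kh_{e_k}\le\lambda_z\sum_{e\in Z}h_e+(m-z)\gamma\lambda_zH=\lambda_z\Bigl(-1+\frac{m-z}{m}\Bigr)<0.$$

So $c$ can decrease $F(g)$, a contradiction. ∎

**Algorithm 2: presidential equilibrium.** Scale $Q$ to have integer entries, and compute the weights $\lambda_k$ from the bound in Lemma 3. Solve the following linear program, in which the variables $\alpha_k$ and $\beta_e$ are unrestricted in sign, and return the investments.

$$\begin{aligned}\text{maximize}\quad&\sum_cQ^c\cdot w^c-\sum_{k=1}^m\alpha_k-\sum_{e\in C}\beta_e\\ \text{subject to}\quad&\alpha_k+\beta_e\ge\lambda_k\,Q^e\cdot\sum_cw^c&&(1\le k\le m,\ e\in C),\\&w^c\ge0,\quad\sum_iw_i^c=W^c&&(c\in C).\end{aligned}$$

*Proof of Theorem 4.* The function $\Phi$ is continuous on the compact set of profiles, so it has a maximizer. Fix one.

Suppose that $c$ can raise its lead from $\ell_c$ to $\ell'_c$. Consider the top set $Z=\{e:P_e\ge\max_{e'\ne c}P_{e'}\}$. It consists of the strongest rivals of $c$, and possibly $c$ itself. For each of these rivals, $P_e-P_c$ falls from $-\ell_c$ to at most $-\ell_c'$. For $e=c$, the difference stays zero. The deviation thus gains on $Z$, contradicting Lemma 4.

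Now suppose that $c$ can raise $u^c_{ind}$. If $c$ is losing, its lead must rise from a negative to a nonnegative value, which we have just excluded. Otherwise $c$ belongs to the set $Z$ of winners, which is a top set. After the deviation $c$ is still a winner, so none of the differences $P_e-P_c$, for $e\in Z$, has risen above its old value of zero. There are now fewer winners, so at least one of these differences has become negative. This again contradicts Lemma 4.

It remains to check Algorithm 2. By the rearrangement inequality, $F(P)$ is the maximum weight of a perfect matching between positions $k$ and candidates $e$, with weights $\lambda_kP_e$. By linear programming duality, this equals the minimum of $\sum_k\alpha_k+\sum_e\beta_e$ subject to $\alpha_k+\beta_e\ge\lambda_kP_e$. (This formulation of ordered averages is known; see Chassein and Goerigk 2015.) The program therefore maximizes $\Phi$. Each $\lambda_k$ has $O(mn\log(mnM))$ bits, so the program has polynomial size. ∎

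**Corollary 1.** *The profile in Theorem 4 is a pure Nash equilibrium whenever each candidate's utility is a nondecreasing function of $u^c_{ind}$ and $\ell_c$ alone.*

Thus a secondary goal does not prevent equilibrium when that goal is the lead in score.

As an illustration, take SAK's example of an implausible equilibrium. There are three candidates with unit budgets, and $Q_i^c$ is $1$ for $i=c$ and $0$ otherwise. It is an equilibrium for all three to promote issue 1. Since $F(P)$ is at least the mean score, we have $\Phi\le\frac23\sum_cw_c^c\le2$. The value $2$ is attained exactly when every candidate promotes its own issue, so this is the profile that Algorithm 2 returns.

## 5 Conclusions and Discussion

Pure equilibria exist in the linear priming model both when candidates maximize their shares and when they seek only to win. The discontinuous winner-take-all game is the computationally easier of the two, unless PPAD is tractable. Winning depends on differences of scores, and these admit a concave potential. Shares are ratios of scores, and these can simulate circuits.

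Two questions remain. We do not know whether an exact parliamentary equilibrium can be found in time $f(m)\cdot\mathrm{poly}$ or $f(n)\cdot\mathrm{poly}$. Also, our potential relies on scores being additive across the candidates' investments. It does not settle whether winner-take-all equilibria exist when salience has diminishing returns in total spending.

## Appendix

### A.1 Proofs from Section 3

**Proof of Lemma 1.** We have $(Q^c-r_cQ^*)\cdot w=0$ and $(Q^c-r_cQ^*)\cdot w'=T'(r'_c-r_c)$. Subtracting gives (1).

Suppose that $w^c$ is supported on $\theta$-optimal issues. Both $y$ and $w^c$ have total $W^c$, so $(Q^c-\theta Q^*)\cdot(y-w^c)\le0$. The numerator in (1) is therefore at most

$$(r_c-\theta)\,Q^*\cdot(w^c-y).$$

This is zero if $\theta=r_c$. If $0\le\theta\le r_c$, it is at most $r_c\,Q^*\cdot w^c=r_c\tau_cT$. Finally, $T'\ge T-Q^*\cdot w^c=(1-\tau_c)T$, which gives (2). ∎

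The following fact about hyperplane arrangements is standard.

**Lemma 5.** *A list of $h$ rational linear forms spanning a space of dimension at most $d$ has at most $(2h+1)^d$ sign vectors in $\{-,0,+\}^h$. They can be listed in time $(2h+1)^d$ times a polynomial in the input length.*

*Proof.* After factoring out the common kernel, the forms are defined on a space of dimension at most $d$. Let $R(h,d)$ be the largest possible number of sign vectors, so that $R(0,d)=R(h,0)=1$.

The points with a given sign vector form a convex set. A new nonzero form splits this set into at most three parts, and splits it only if the set meets the form's kernel. Thus $R(h,d)\le R(h-1,d)+2R(h-1,d-1)$, and the bound follows by induction.

To list the vectors, add the forms one at a time, and test the three extensions of each current vector by linear programming. By homogeneity, the constraints $>0$ and $<0$ may be replaced by $\ge1$ and $\le-1$. ∎

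**Proof of Theorem 3.** An exact equilibrium is also an $\varepsilon$-equilibrium. It is therefore enough to prove membership for the exact problem and hardness for the approximate one.

*Membership.* Etessami and Yannakakis (2010) prove that the following problem is in PPAD: find an exact rational fixed point of a self-map of a unit cube, given as a circuit using rational constants, $+$, $-$, $\max$, $\min$, and multiplication by rational constants.

Introduce variables $z_{c,k}\in[0,1]$ for $c\in C$ and $1\le k\le K_c$. Writing $\mathbf 1_i$ for the unit vector of issue $i$, set

$$w^c(z)=W^c\Bigl(\mathbf 1_{i_{c,0}}+\sum_{k=1}^{K_c}z_{c,k}\bigl(\mathbf 1_{i_{c,k}}-\mathbf 1_{i_{c,k-1}}\bigr)\Bigr),\qquad w(z)=\sum_cw^c(z).$$

These vectors may have negative entries. However, $Q^*_{i_{c,k}}$ decreases with $k$, so throughout the cube

$$Q^*\cdot w(z)\ge\sum_cW^cQ^*_{i_{c,K_c}}>0.$$

Consider the map

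$$z_{c,k}\longmapsto\min\bigl\{1,\max\{0,\ z_{c,k}+(Q^c-\theta_{c,k}Q^*)\cdot w(z)\}\bigr\}.$$

It has a circuit of the required kind and of polynomial size. At a fixed point, put $\bar r_c=Q^c\cdot w(z)/(Q^*\cdot w(z))$. Then $z_{c,k}=1$ if $\theta_{c,k}<\bar r_c$, and $z_{c,k}=0$ if $\theta_{c,k}>\bar r_c$.

Each sequence $(z_{c,k})_k$ thus consists of ones, then at most one other value, then zeros. It follows that every $w^c(z)$ is a valid investment, that $\bar r_c=r_c$, and that $w^c(z)$ is supported on $J_c(r_c)$. By Lemma 1, the profile is an equilibrium.

*The source problem.* A Pure-Circuit instance has $N$ nodes and a set of gates. The nodes of each gate are distinct, and every node is an output of exactly one gate. The task is to assign a value in $\{0,1,\bot\}$ to each node so that all gates are satisfied:

- **NOT** (one input, one output). If the input is a bit, the output is its negation.
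- **NOR** (two inputs, one output). If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- **PURIFY** (one input, two outputs). At least one output is a bit. If the input is a bit, both outputs equal it.

This problem is PPAD-complete even when every node is an input of exactly one gate (Deligkas et al. 2022, Corollary 2.3). We use this restricted version.

*Construction.* Create a party $c$ and a mirror party $\bar c$ for each node, so that $m=2N\ge4$. All budgets are $1$. Associate an affine function of $x\in[0,1]^C$ with each party:

- If $c$ is the output of a NOT gate with input $a$, let $L_c=\frac12-x_a$.
- If $c$ is the output of a NOR gate with inputs $a,a'$, let $L_c=\frac12-x_a-x_{a'}$.
- If $c,c'$ are the outputs of a PURIFY gate with input $a$, let $L_c=x_a-\frac14$ and $L_{c'}=x_a-\frac34$.
- For a mirror party, let $L_{\bar c}=-L_c$.

From now on $c$ and $e$ range over all parties. Write $L_c(x)=b_c+\sum_eD_{ce}x_e$. Then $|b_c|\le3/4$ and $\sum_cb_c=0$. The matrix $D$ has entries in $\{-1,0,1\}$, zero diagonal, and at most two nonzero entries per row. Each column sums to zero and has at most two positive entries.

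Create two issues $e^-$ and $e^+$ for each party $e$. With $[c=e]$ denoting an indicator, set

$$A^c_{e^-}=4[c=e]+\max(D_{ce},0),\qquad A^c_{e^+}=A^c_{e^-}+\frac1m-D_{ce},$$

$$B^c=15-b_c-\sum_e\max(D_{ce},0).$$

Add the null issue and one *base* issue, both with $A_i^c=0$. The definitions give

$$12\le B^c\le16,\qquad B^*\le15m,\qquad0\le A_i^c\le5,$$

$$4\le A^*_{e^-}\le6,\qquad A^*_{e^+}=A^*_{e^-}+1,\qquad A^c_{e^\pm}\le\tfrac54\ \text{ for }e\ne c.$$

A single voter realizes these data. Put all initial salience on the base issue, and give that issue $\rho_i=0$ and $q_i(c)=B^c/B^*$. For each issue $i=e^\pm$, take $\rho_i=A_i^*/B^*$ and $q_i(c)=A_i^c/A_i^*$. This voter never abstains, and produces $B$ and $A$ up to the common factor $1/B^*$, which we drop.

At every profile,

$$T\le15m+7m=22m,\qquad P_c\le16+5m\le12(m-1)\le T-P_c.$$

In particular, $r_c\le1/2$.

*Parties spend almost only on their own issues.* Fix a pure $\varepsilon$-equilibrium with $\varepsilon=10^{-5}/m^2$, and put $\eta=22m\varepsilon$. Let $G_c(i)=A_i^c-r_cA_i^*$. This differs from $Q_i^c-r_cQ_i^*$ by a term independent of $i$. Applying (1) to a deviation that spends everything on a maximizer of $G_c$ gives

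$$\sum_iw_i^c\Bigl(\max_jG_c(j)-G_c(i)\Bigr)\le\eta.\tag{4}$$

We have $G_c(c^-)\ge4-6r_c\ge1$. The null and base issues have value $0$. For $e\ne c$,

$$G_c(e^\pm)\le\tfrac54-4r_c\le G_c(c^-)-1.$$

By (4), party $c$ spends at most $\eta$ outside $\{c^-,c^+\}$.

*Shares encode the functions $L_c$.* Put $x_c=w^c_{c^+}$ and $X=\sum_cx_c$. Consider the profile in which each $c$ spends $x_c$ on $c^+$ and $1-x_c$ on $c^-$. Its scores and their total are

$$\tilde P_c=19+X/m-L_c(x),\qquad\tilde T=19m+X.$$

Hence $\tilde T/m-\tilde P_c=L_c(x)$. This profile is obtained from the $\varepsilon$-equilibrium by moving at most $m\eta$ units of spending. Every coefficient $A_i^*/m-A_i^c$ lies in $[-5,7/4]$, so

$$\bigl|T/m-P_c-L_c(x)\bigr|\le7m\eta=154\cdot10^{-5}<\tfrac1{16}.$$

Since $D_{cc}=0$, we also have

$$G_c(c^+)-G_c(c^-)=\frac1m-r_c=\frac{T/m-P_c}{T}.$$

If $L_c(x)\ge1/8$, this difference is at least $1/(352m)$. Then (4) gives $w^c_{c^-}\le352m\eta<0.08$, so $x_c>0.92-\eta>7/8$. If $L_c(x)\le-1/8$, the same argument with the two issues exchanged gives $x_c<0.08$. Thus

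$$L_c(x)\ge\tfrac18\ \Rightarrow\ x_c\ge\tfrac78,\qquad L_c(x)\le-\tfrac18\ \Rightarrow\ x_c\le\tfrac18.\tag{5}$$

*Decoding.* Give node $c$ the value $0$ if $x_c\le1/8$, the value $1$ if $x_c\ge7/8$, and $\bot$ otherwise.

- For a NOT gate, input $0$ gives $L_c\ge3/8$, and input $1$ gives $L_c\le-3/8$.
- For a NOR gate, two inputs $0$ give $L_c\ge1/4$, and an input $1$ gives $L_c\le-3/8$.
- For a PURIFY gate, input $0$ makes both functions at most $-1/8$, and input $1$ makes both at least $1/8$. For any input, either $x_a\ge1/2$ and $L_c\ge1/4$, or $x_a<1/2$ and $L_{c'}<-1/4$.

In each case, (5) shows that the gate is satisfied. Both the construction and the decoding take polynomial time. ∎

### A.2 Proofs from Section 4

**Proof of Lemma 3.** There are finitely many triples $(c,Z,I_0)$. Choose one solution of each feasible system, and let $H\ge1$ bound all the resulting values $|h_e|$. This proves the first claim, for arbitrary real $Q$.

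Now let the entries of $Q$ be integers in $[0,M]$. As a system in $\xi$, (3) has integer coefficients and right-hand sides of absolute value at most $mM$. A minimal nonempty face of its solution set is an affine space, defined by making some of the constraints tight. That face contains a point obtained by solving a nonsingular square subsystem and setting the remaining coordinates to zero. By Cramer's rule, this point satisfies $|\xi_i|\le n!\,(mM)^n$ for all $i$. Therefore

$$|h_e|\le nM\cdot n!\,(mM)^n\le(mnM)^{n+1}$$

for every $e\in C$. ∎
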